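\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\opt}{\pi^{\mathrm{opt}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sign}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}
\begin{center}
\textbf{Unbeaten treatment regimes for prioritized outcomes:\\
minimax theory for the win ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The win ratio compares treatments on outcomes that are ranked by priority.
Its lack of transitivity has been seen as an obstacle to using it to define
an optimal dynamic treatment regime. We study regimes that no other regime
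beats. If regimes may randomize, one always exists, and it maximizes the mean
of an explicit composite outcome. It is unique and deterministic when the
$Q$-functions of that composite have no ties. Our main result gives, up to
logarithmic factors, the minimax rate for learning such a regime from a
sequentially randomized trial of size $n$, the loss being the largest net
benefit that any regime has over the estimate. Suppose that a deterministic
unbeaten regime lies in a known class of VC dimension $v$ and satisfies a
margin condition with exponent $\alpha$, and that best responses lie in a
known class of dimension $v'$, where $v\le v'\le n$. In the worst case over
such classes, the rate for $\alpha\ge1$ is $(v/n)^{(1+\alpha)/(2+\alpha)}$, as
for a scalar outcome. For $\alpha<1$, already with two prioritized binary
outcomes, it is
\[
\min\big\{(v'/n)^{(1+\alpha)/(2+\alpha)},\
(v/n)^{\alpha(1+\alpha)/(2+\alpha)}\big\}.
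\]
One algebraic identity characterizes the comparison rules that keep the scalar
rate. For all other rules, with neither a margin condition nor a restriction
on best responses, no estimator is uniformly consistent, even if the unbeaten
regime is known to be one of two. For these rules we give an estimator that
attains the rates without knowledge of $\alpha$ and comes with finite-sample
confidence statements.
\end{abstract}

\section{Introduction}
Investigators can often rank the outcomes of a trial by importance but cannot
assign weights to them. An example is the sequential multiple assignment
randomized trial (SMART) on HIV prevention analyzed by \citet{duke}, in which
risky behavior takes precedence over testing, and testing over self-efficacy.
For two fixed treatments, the standard tools for such outcomes are the win
ratio and the net benefit \citep{fs,buyse,pocock}. One patient is drawn from
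each arm, and the most important outcome on which they differ decides who wins.

\citet{duke} extended this comparison to multi-stage treatment regimes, but
did not use it to define optimality. They gave two reasons. First, win ratios
can form cycles \citep[see also][]{demler}, so a unique best regime need not
exist. Second, a regime selected by the win ratio would say little about how
the outcomes are being traded off. They instead defined optimality through
thresholds on mean outcomes, and approximated the implied composite outcome by
inverse reinforcement learning. This leaves open whether the win ratio can
itself serve as the objective in a SMART, and how many patients that would take.

One approach is to compare two treatments among patients who share the same
covariates \citep{petit,parnas}. With a single binary decision there are no
cycles, and the optimal rule is given by the sign of a conditional net benefit.
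With several stages, more than two regimes are available to each patient and
cycles return.

Another approach is to seek a possibly randomized choice that nothing beats.
This is the maximal lottery of social choice \citep{fishburn} and the von
Neumann winner of \citet{dudik}. It has been carried over to sequential
decisions by \citet{gilbert} and \citet{wang}, and we adopt it here. For
learning equilibria from previously collected data, \citet{zbj} obtain
root-$n$ guarantees against opponents in a given class. They extend these to
all opponents by assuming that the class contains the best responses. Faster
rates are known for regularized games \citep{zcj}. The impossibility results of
\citet{cui} concern actions that the data fail to cover, which does not happen
in a SMART.

For a scalar outcome the theory is much sharper. If the optimal rule lies in a
class of VC dimension $v$ and satisfies a margin condition with exponent
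$\alpha\ge0$, policy search attains the minimax regret
$(v/n)^{(1+\alpha)/(2+\alpha)}$ up to logarithms
\citep{tsybakov,massart,kitagawa}. No model for the outcome is required, and
without a margin condition the rate is still root-$n$.

We determine how much of this theory survives under the win ratio. The loss is
the largest net benefit of any regime over the estimate. As in the scalar
theory, we assume that a deterministic unbeaten regime lies in a class of
dimension $v$, and we take the worst case over such classes. All rates below
are up to logarithmic factors.
\begin{itemize}
\item If $\alpha\ge1$, the scalar rate is attained with no outcome model, for
any number and type of outcomes.
\item If $\alpha<1$ and there is no outcome model, the minimax rate is the
scalar rate \emph{raised to the power $\alpha$}. At $\alpha=0$ uniformly
consistent estimation is impossible, even with only two candidate regimes.
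\item If $\alpha<1$ and an outcome model confines best responses to a class of
dimension $v'$, the minimax rate is the smaller of the preceding rate and the
scalar rate for dimension $v'$.
\end{itemize}
The last two statements hold for every comparison rule that violates a certain
four-point identity, including the win ratio for two prioritized binary
outcomes. Rules that satisfy the identity, such as differences of a scalar
utility, keep the scalar rate for all $\alpha$. The lower bounds require that
the constant in the margin condition not be too small. The solution concept and
the minimax argument for its existence are classical. To our knowledge, the
rates for the win ratio and the classification of comparison rules are new.

In Section \ref{sec:setup} we define unbeaten regimes and identify their
composite outcome. Section \ref{sec:est} gives the estimator, and Section
\ref{sec:inf} its finite-sample guarantees. Section \ref{sec:minimax} contains
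the main theorem. All proofs are in the Supplemental Material at the end of the
paper.

\section{Setup and notation}\label{sec:setup}
The data are $n\ge3$ independent copies $\Tr_1,\ldots,\Tr_n$ of a trajectory
$\Tr=(X^1,A^1,\ldots,X^K,A^K,Y)$ with law $P$. Here $X^k$ is the information
collected before decision $k$, $A^k$ is the treatment, and
$Y\in\mathcal Y\subseteq\mathbb R^p$ is the vector of outcomes. Write
$H^k=(X^1,A^1,\ldots,X^k)$ for the history, and $\psi^k(h^k)$ for the finite
set of feasible treatments. Treatment $A^k$ is assigned with probabilities
$\mu^k(\cdot\mid H^k)$. We assume the following throughout.
\begin{itemize}
\item[(A0)] \emph{Sequential randomization.} The $\mu^k$ are known, are
positive exactly on the feasible sets, and satisfy
$\prod_k\mu^k(A^k\mid H^k)\ge1/B$.
\end{itemize}

A regime $\pi=(\pi^1,\ldots,\pi^K)$ specifies a distribution
$\pi^k(\cdot\mid h^k)$ on $\psi^k(h^k)$ for each history. It is deterministic
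if these are point masses. Define
\[
\omega_\pi(\Tr)=\prod_{k=1}^K\frac{\pi^k(A^k\mid H^k)}{\mu^k(A^k\mid H^k)},
\qquad dP_\pi=\omega_\pi\,dP .
\]
Under the usual causal assumptions, $P_\pi$ is the law of the trajectory of a
patient who follows $\pi$. We write $\E_\pi$ for its expectation and identify
regimes with the same law. Let
$d(\gamma,\pi)=\frac12\E|\omega_\gamma-\omega_\pi|$. For deterministic
$\gamma$, let $\zeta_\gamma(\Tr)$ indicate that all treatments in $\Tr$ agree
with $\gamma$. We have $\omega_\pi\le\omega_\gamma$ when $\zeta_\gamma=1$, and
$\omega_\gamma=0$ otherwise. Hence
\begin{equation}\label{eq:d}
d(\gamma,\pi)=P_\pi(\zeta_\gamma=0)\qquad\mbox{for deterministic }\gamma .
\end{equation}

A \emph{comparison rule} is a known measurable function
$w:\mathcal Y^2\to[-1,1]$ with $w(y,y')=-w(y',y)$. The prioritized rule with
clinical thresholds $\vartheta_1,\ldots,\vartheta_p\ge0$ sets
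$w(y,y')=\sgn(y_\ell-y'_\ell)$ for the first $\ell$ with
$|y_\ell-y'_\ell|>\vartheta_\ell$, and $w(y,y')=0$ if there is no such $\ell$.
A scalar utility $u$ with values in $[0,1]$ corresponds to
$w(y,y')=u(y)-u(y')$. The net benefit of $\gamma$ over $\pi$ is
\[
N(\gamma,\pi)=\E\{\omega_\gamma(\Tr)\,\omega_\pi(\Tr')\,w(Y,Y')\},
\]
where $\Tr'$ is an independent copy of $\Tr$. For a prioritized rule, this is
the probability of a win minus the probability of a loss. It is positive
exactly when the win ratio exceeds one, and the win odds are $(1+N)/(1-N)$.
Define the \emph{gap} of $\pi$ by
\[
G(\pi)=\sup_\gamma N(\gamma,\pi)\in[0,1],
\]
where the supremum is over all regimes. We call $\pi$ \emph{unbeaten} if
$G(\pi)=0$. For a scalar utility, $G$ is the usual regret.

\begin{lem}\label{lem:exist}
For every comparison rule there is an unbeaten, possibly randomized, regime.
\end{lem}

\subsection{The implied composite outcome}
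Every regime $\pi$ defines a composite outcome $C_\pi(y)=\E_\pi w(y,Y)$. It
scores $y$ by how it fares against a patient treated under $\pi$. Because
$N(\gamma,\pi)=\E_\gamma C_\pi(Y)$ and $\E_\pi C_\pi(Y)=0$, a regime is unbeaten
if and only if it maximizes the mean of its own composite. Thus, for an unbeaten
regime $\opt$, the inverse reinforcement learning problem has the exact
solution $C^{\mathrm{opt}}=C_{\opt}$.

Define the $Q$-functions of this composite by
$Q^K(h,a)=\E\{C^{\mathrm{opt}}(Y)\mid H^K=h,A^K=a\}$ and, recursively,
\[
V^k(h)=\max_{a\in\psi^k(h)}Q^k(h,a),\qquad
Q^{k}(h,a)=\E\{V^{k+1}(H^{k+1})\mid H^k=h,A^k=a\}.
\]
Let $\Delta^k(h)$ be the difference in $Q^k(h,\cdot)$ between the best and the
second best feasible treatment. It is zero if they tie, and we set it to
$\infty$ if only one treatment is feasible. Put $\Delta=\min_k\Delta^k(H^k)$.

\begin{lem}\label{lem:unique}
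If $\opt$ is unbeaten and $P_{\opt}(\Delta=0)=0$, then $\opt$ is deterministic
and $N(\opt,\pi)>0$ for every other regime $\pi$. In particular, it is the only
unbeaten regime.
\end{lem}

In the absence of ties, then, cycles occur only among suboptimal regimes.

\section{Estimation}\label{sec:est}
Fix two classes of deterministic regimes: a class $\Pi$ of candidates and a
class $\Gamma\supseteq\Pi$ of challengers. The choice $\Gamma=\Pi$ is allowed.
To avoid questions of measurability, we take both to be countable. The
\emph{dimension} of a class is the VC dimension of the sets
$\{\zeta_\pi=1\}$. Let $\Pi$ and $\Gamma$ have dimensions at most $v$ and $v'$,
where $1\le v\le v'$. Write $\conv\Pi$ for the finite mixtures of members of
$\Pi$. Under a mixture, each patient is assigned one member at random.

For deterministic $\gamma$ and $\pi$, define the symmetric kernel
\[
\phi_{\gamma\pi}(\Tr,\Tr')=\tfrac12\,w(Y,Y')
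\{\omega_\gamma(\Tr)\omega_\pi(\Tr')-\omega_\pi(\Tr)\omega_\gamma(\Tr')\},
\]
whose mean is $N(\gamma,\pi)$. Let $\Un$ denote the average over all pairs of
distinct patients, and put
$\widehat N(\gamma,\pi)=\Un\phi_{\gamma\pi}$ and
$\widehat D(\gamma,\pi)=\Un|\phi_{\gamma\pi}|$. Extend both linearly to
$\pi\in\conv\Pi$. Fix $\eta\in(0,1)$. Let $m=\lfloor n/2\rfloor$ and
$\Lambda=\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$, and define
\[
r=\frac{2v\log(2n+1)+\log(8n/\eta)}{m},\qquad
e_\lambda(\gamma,\pi)=4\lambda\widehat D(\gamma,\pi)+\frac{2B^2r}{\lambda}.
\]
Define $r'$ and $e'_\lambda$ in the same way, with $v'$ in place of $v$.

The estimator has two steps. First, discard every mixture that is
significantly beaten by a candidate, leaving
\[
\widehat\Pi=\big\{\pi\in\conv\Pi:\ \widehat N(\gamma,\pi)\le
e_\lambda(\gamma,\pi)\mbox{ for all }\gamma\in\Pi,\ \lambda\in\Lambda\big\}.
\]
Second, minimize an upper confidence bound on the net benefit of the strongest
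challenger:
\[
\widehat U(\pi)=\min_{\lambda\in\Lambda}\max_{\gamma\in\Gamma}
\{\widehat N(\gamma,\pi)+e'_\lambda(\gamma,\pi)\},\qquad
\widehat\pi\in\arg\min_{\pi\in\widehat\Pi}\widehat U(\pi).
\]
Minimizing an upper bound on an equilibrium gap also appears in \citet{zbj}.
Here the kernel $\phi_{\gamma\pi}$ vanishes when $\gamma=\pi$, so the bound is
tighter for challengers close to $\pi$. This is what yields fast rates.

A deterministic regime enters these formulas only through
$\{\zeta_\pi(\Tr_i)\}_{i\le n}$, which takes finitely many values. Thus
$\widehat N$ is a finite skew-symmetric matrix on $\Pi$. By the minimax theorem,
some mixture has $\widehat N(\gamma,\pi)\le0$ for all $\gamma\in\Pi$, so
$\widehat\Pi$ is not empty. The minimizer $\widehat\pi$ is found by solving one
finite linear program for each $\lambda$.

\section{Inference for an estimated regime}\label{sec:inf}
Our confidence statements require only (A0). For rates of convergence we also
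use the following conditions.
\begin{itemize}
\item[(A1)] \emph{Correct candidate class.} Some $\opt\in\Pi$ is unbeaten.
\item[(A2)] \emph{Margin condition.} For this $\opt$ and constants
$\alpha\ge0$ and $M\ge1$, we have $P_{\opt}(\Delta\le t)\le Mt^\alpha$ for all
$t>0$.
\item[(A3)] \emph{Best responses.} For every regime $\pi$,
$\sup_{\gamma\in\Gamma}N(\gamma,\pi)=G(\pi)$.
\end{itemize}
For a scalar outcome, (A1) and (A2) are the usual conditions for fast rates
\citep{qian,kitagawa}, and (A3) follows from (A1). In general, (A3) amounts to
an outcome model. It holds if a model contains the optimal $Q$-functions of
every composite $C_\pi$ and $\Gamma$ contains the regimes that are greedy for
that model.

Condition (A2) is vacuous when $\alpha=0$. When $\alpha>0$, it implies the
conclusion of Lemma \ref{lem:unique}. For an example with $\alpha=1$, take one
stage, two treatments, and finitely many strictly ranked outcomes. Every
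composite then has range at least one. So it suffices that the vector of
conditional treatment effects on the outcome probabilities have a bounded
density on the hyperplane of vectors that sum to zero.

We call $w$ \emph{degenerate} if, for all $y_1,\ldots,y_4\in\mathcal Y$,
\begin{equation}\label{eq:pf}
w(y_1,y_2)w(y_3,y_4)-w(y_1,y_3)w(y_2,y_4)+w(y_1,y_4)w(y_2,y_3)=0 .
\end{equation}
Differences of a utility are degenerate, as is every rule on at most three
outcome values. If a prioritized rule ranks four outcome values strictly, the
left side of (\ref{eq:pf}) equals one when they are listed in order. Two
prioritized binary outcomes therefore already give a nondegenerate rule.

In this section, $a\lesssim b$ means $a\le cb$ for a constant $c$ that depends
only on $(\alpha,M,B)$. The next result relates the gap of a regime to its
head-to-head loss against $\opt$.

\begin{lem}\label{lem:gap}
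Assume (A1) and (A2). For every regime $\pi$ and every $t>0$,
\begin{align}
N(\opt,\pi)&\ge t\,d(\opt,\pi)-Mt^{1+\alpha},\label{eq:growth}\\
G(\pi)&\le N(\opt,\pi)+M\{4d(\opt,\pi)\}^{1+\alpha}.\label{eq:gap}
\end{align}
If, in addition, $w$ is degenerate, $\alpha>0$, and at least two treatments are
always feasible at the first stage, then $G(\pi)\lesssim N(\opt,\pi)$.
\end{lem}

The last term in (\ref{eq:gap}) has no counterpart for a scalar outcome. A
regime that departs from $\opt$ changes the composite by which it is judged,
and a third regime can take advantage of the change.

\begin{thm}\label{thm:upper}
For any comparison rule, the following hold together with probability at least
$1-\eta$.
\begin{itemize}
\item[(a)] Every $\pi\in\conv\Pi$ satisfies
$\sup_{\gamma\in\Gamma}N(\gamma,\pi)\le\widehat U(\pi)$. The set $\widehat\Pi$
contains every unbeaten member of $\conv\Pi$. Every $\pi\in\widehat\Pi$
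satisfies $\sup_{\gamma\in\Pi}N(\gamma,\pi)\lesssim r^{1/2}$.
\item[(b)] Under (A1) and (A2), every $\pi\in\widehat\Pi$ satisfies
\[
d(\opt,\pi)\lesssim r^{\alpha/(2+\alpha)},\qquad
N(\opt,\pi)\lesssim r^{(1+\alpha)/(2+\alpha)},\qquad
G(\pi)\lesssim r^{\min(\alpha,1)(1+\alpha)/(2+\alpha)}.
\]
\item[(c)] Under (A1) and (A2),
$\min\{\widehat U(\widehat\pi),1\}\lesssim(r')^{(1+\alpha)/(2+\alpha)}$. If (A3)
also holds, then $G(\widehat\pi)\lesssim(r')^{(1+\alpha)/(2+\alpha)}$.
\end{itemize}
\end{thm}

\begin{rmrk}
By (a), $\widehat U(\widehat\pi)$ is a valid upper confidence limit for the net
benefit of every challenger over $\widehat\pi$, without sample splitting. Under
(A1), $\widehat\Pi$ is a confidence set for $\opt$. Since
$\sup_y|C_\pi(y)-C^{\mathrm{opt}}(y)|\le2d(\opt,\pi)$, part (b) also controls
the composites of its members. If $\Pi=\Gamma$ and (A3) holds, then (a) gives
$G(\widehat\pi)\lesssim r^{1/2}$ even when every unbeaten regime is randomized.
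The proofs of (b) and (c) are unchanged if $\conv\Pi$ is replaced by $\Pi$, so
under (A1) the estimate can be taken to be deterministic.
\end{rmrk}

\section{Minimax rates}\label{sec:minimax}
Fix $w$, $\alpha$, $M$ and $B\ge2$. A \emph{design} consists of covariate spaces,
feasible sets, and randomization probabilities that satisfy (A0), with at least
two treatments always feasible at the first stage. Define
\[
R_n(v,v')=\sup_{\mathrm{design},\ \Pi\subseteq\Gamma}\ \inf_{\widetilde\pi}\
\sup_P\ \E\,G(\widetilde\pi).
\]
The classes have dimensions at most $v$ and $v'$. The infimum is over all
estimators, whose values may be randomized regimes outside $\conv\Gamma$. The
inner supremum is over laws that have the given design and satisfy (A1)--(A3).

\begin{thm}\label{thm:main}
Let $w$ be a comparison rule that is not identically zero, and let
$\alpha\ge0$. There is a constant $M_0(w,\alpha)$ such that the following holds
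for $M\ge M_0$ and integers $1\le v\le v'\le n$. Put
\[
\epsilon_n=
\begin{cases}
(v/n)^{\frac{1+\alpha}{2+\alpha}}
&\mbox{if $w$ is degenerate or $\alpha\ge1$},\\[6pt]
\min\Big\{(v'/n)^{\frac{1+\alpha}{2+\alpha}},\
(v/n)^{\frac{\alpha(1+\alpha)}{2+\alpha}}\Big\}
&\mbox{if $w$ is nondegenerate and $\alpha<1$}.
\end{cases}
\]
Then, for positive constants $\underline c$ and $\overline c$ that depend only on
$(w,\alpha,M,B)$,
\[
\underline c\,\frac{\epsilon_n}{(\log n)^7}\ \le\ R_n(v,v')\ \le\
\overline c\,\epsilon_n\log n .
\]
If (A3) is dropped, the same bounds hold with $v'=n$. Except when $w$ is
degenerate and $\alpha=0$, the upper bound is attained by $\widehat\pi$ with
$\eta=1/n$, which uses neither $\alpha$ nor $M$.
\end{thm}

The excepted case uses a different estimator, given in Section \ref{app:upper}.
At $\alpha=1/2$ with no outcome model, the rate is $(v/n)^{3/10}$ for two
prioritized binary outcomes and $(v/n)^{3/5}$ for a scalar outcome. At
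$\alpha=0$, the rate for a nondegenerate rule is $(v'/n)^{1/2}$ whatever the
value of $v$. Knowing that the optimal regime is simple then does not improve
the rate. The slow rate is present even in the smallest possible problem, where
the lower bound has no logarithmic loss.

\begin{thm}\label{thm:two}
Let $w$ be nondegenerate, $0\le\alpha<1$ and $M\ge M_0(w,\alpha)$. Consider a
one-stage trial with two equally likely treatments and a covariate in
$\{0,1,2,\ldots\}$. There are a class $\Pi$ of two regimes and a constant
$c=c(w,\alpha)>0$ with the following property. For every $n$ and every estimator
$\widetilde\pi$, some law satisfying (A1), (A2) and $\Delta>0$ has
\[
P\big\{G(\widetilde\pi)\ge c\,n^{-\alpha(1+\alpha)/(2+\alpha)}\big\}\ge1/4 .
\]
For $\alpha=0$, the bound does not tend to zero.
\end{thm}

In the construction, the two candidates differ on a subgroup in which the
treatments are nearly tied but produce different outcome distributions. The
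wrong choice costs almost nothing head to head, so the data cannot reveal it.
It does, however, shift the composite by an amount proportional to the size of
the subgroup. The shift reverses the best treatment in many small cells
elsewhere in the population. A challenger can exploit those cells, but the
trial is too small to locate them. There are cells exposed to each direction of
the shift, so randomizing between the candidates does not help.

\section{Discussion}
The win ratio supports a definition of an optimal regime that comes with an
exact composite outcome and is unique in the absence of ties. We have found the
statistical cost of that definition. Given a correct candidate class and a
margin exponent of at least one, it can be learned at the scalar rate. Below
that exponent, policy search alone is provably slower for nondegenerate rules,
and Theorem \ref{thm:main} shows how much an outcome model can recover.

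Several questions remain. We have not determined the logarithmic factors. Our
linear programs can have of order $n^{v'}$ constraints, so practical algorithms
for large classes are needed. We have assumed known randomization probabilities
and completely observed outcomes. Finally, the comparison studied here is
between populations, so the best treatment for one patient depends on the case
mix through $C^{\mathrm{opt}}$. Whether this criterion or the conditional
criterion of \citet{duke} suits a given trial is a clinical question.

\appendix
\section{Supplemental Material: proofs}

\subsection{Proof of Lemma \ref{lem:exist}}
Let $\Omega$ be the set of nonnegative functions $\omega\in L^2(P)$ of
$(H^K,A^K)$ that satisfy $\E(\omega\mid H^1)=1$ and
$\E(\omega\mid H^k)=\E(\omega\mid H^{k-1},A^{k-1})$ for $k\ge2$. This set is
closed and convex. It contains each $\omega_\pi$, because the $k$th factor of
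$\omega_\pi$ has conditional mean one given $H^k$.

Conversely, take $\omega\in\Omega$, and put $g^0=1$ and
$g^k=\E(\omega\mid H^k,A^k)$. Almost surely,
$\sum_a\mu^k(a\mid H^k)g^k(H^k,a)=g^{k-1}$. Set $\pi^k=\mu^kg^k/g^{k-1}$ where
this identity holds and $g^{k-1}>0$, and set $\pi^k=\mu^k$ elsewhere. Since
$g^{k-1}=0$ forces $g^k=0$, the product $\omega_\pi$ telescopes to $\omega$.
Thus $\Omega=\{\omega_\pi:\pi\mbox{ a regime}\}$. In particular, mixtures of
regimes are regimes, and $\Omega$ is bounded by $B$ and so is weakly compact.

As a function on $\Omega^2$, $N$ is affine and weakly continuous in each
argument separately. For such a function on compact convex sets, the minimax
theorem of \citet{sion} gives
$\min_\pi\max_\gamma N(\gamma,\pi)=\max_\gamma\min_\pi N(\gamma,\pi)$. By
skew-symmetry, the right side is the negative of the left. Both are therefore
zero, and a minimizer on the left is unbeaten. \qed

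\subsection{Proofs of Lemmas \ref{lem:unique} and \ref{lem:gap}}
The conditional laws of $X^k$ and $Y$ given the past are the same under $P_\pi$
and $P$. The usual telescoping argument \citep{murphy} therefore gives
\[
\E V^1(H^1)-\E_\pi C^{\mathrm{opt}}(Y)
=\sum_{k=1}^K\E_\pi\{V^k(H^k)-Q^k(H^k,A^k)\}.
\]
The right side is nonnegative, and it vanishes for a deterministic greedy
regime. Hence $\E V^1(H^1)=G(\opt)=0$, and
\begin{equation}\label{eq:tele}
N(\opt,\pi)=\sum_{k=1}^K\E_\pi\{V^k(H^k)-Q^k(H^k,A^k)\}.
\end{equation}
Taking $\pi=\opt$ shows that, almost surely under $P_{\opt}$, each $A^k$
maximizes $Q^k(H^k,\cdot)$. If $P_{\opt}(\Delta=0)=0$, the maximizers are
unique. Then by (\ref{eq:d}), $\opt$ has the same law as a deterministic greedy
regime.

Now let $\opt$ be deterministic and let $\pi$ be arbitrary. Draw a trajectory
from $P_{\opt}$. Given the trajectory, draw a second treatment from
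$\pi^k(\cdot\mid H^k)$ independently at each stage. Let $k^*$ be the first stage
at which the two treatments differ, with $k^*=\infty$ if there is none. On
$\{k^*\le K\}$, the pair $(k^*,H^{k^*})$ is distributed as the stage and history
of the first departure from $\opt$ under $P_\pi$. At that departure,
$V^k-Q^k\ge\Delta^k$. So (\ref{eq:d}) and (\ref{eq:tele}) give
\[
\Pr(k^*\le K)=d(\opt,\pi),\qquad N(\opt,\pi)\ge\E(\Delta\,1_{k^*\le K}).
\]
This proves Lemma \ref{lem:unique}. The last expectation is at least
$t\{d(\opt,\pi)-P_{\opt}(\Delta\le t)\}$, which proves (\ref{eq:growth}).

For any $\gamma$, bilinearity gives
\[
N(\gamma,\pi)=N(\opt,\pi)-N(\opt,\gamma)
+\E\{(\omega_\gamma-\omega_{\opt})(\Tr)\,(\omega_\pi-\omega_{\opt})(\Tr')\,
w(Y,Y')\}.
\]
The last term is at most $4d(\opt,\gamma)d(\opt,\pi)$. Applying
(\ref{eq:growth}) to $\gamma$ with $t=4d(\opt,\pi)$ proves (\ref{eq:gap}); the
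case $t=0$ is trivial.

For the final claim, let $\chi$ be a regime that always departs from $\opt$ at
the first stage. By (\ref{eq:growth}),
$N(\opt,\chi)\ge a:=(2M)^{-1/\alpha}/2$. Integrating (\ref{eq:pf}) against the
outcome laws of $\gamma,\pi,\opt,\chi$ yields
\[
N(\gamma,\pi)N(\opt,\chi)=N(\gamma,\opt)N(\pi,\chi)+N(\gamma,\chi)N(\opt,\pi).
\]
If $N(\pi,\chi)\ge0$, the right side is at most $N(\opt,\pi)$, so
$G(\pi)\le N(\opt,\pi)/a$. Otherwise,
$a\le N(\opt,\chi)-N(\pi,\chi)\le2d(\opt,\pi)$. Then (\ref{eq:growth}) with
$t=\{a/(4M)\}^{1/\alpha}$ gives $N(\opt,\pi)\ge ta/4\ge(ta/4)G(\pi)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
The following lemma combines the blocking device of \citet{hoeffding} with
offset symmetrization \citep[cf.][]{liang}. For a kernel $f$, write
$Pf=\E f(\Tr,\Tr')$.

\begin{lem}\label{lem:conc}
Let $\mathcal F$ be a countable class of symmetric kernels with $|f|\le1$ that
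takes at most $S$ distinct vectors of values on any $2m$ pairs of trajectories.
For $\lambda,x>0$, with probability at least $1-Se^{-mx}$,
\[
(P-\Un)f\le\lambda(P+\Un)|f|+x/\lambda\qquad\mbox{for all }f\in\mathcal F .
\]
\end{lem}
\begin{proof}
By Markov's inequality, it suffices to show that
\[
\E\exp\Big[\lambda m\sup_f\{(P-\Un)f-\lambda(P+\Un)|f|\}\Big]\le S .
\]
The operator $\Un$ is the average, over permutations of the sample, of the mean
over $m$ disjoint pairs. By Jensen's inequality we may replace it by the mean
over independent pairs $Z_1,\ldots,Z_m$. In the same way, we may replace $P$ by
the mean over an independent copy $Z'_1,\ldots,Z'_m$. Write $f_i=f(Z_i)$ and
$f'_i=f(Z'_i)$. Exchanging $Z_i$ and $Z'_i$ according to independent random
signs $\varepsilon_i$ bounds the expectation by
\[
\E\sup_f\prod_{i=1}^m
\exp\{\lambda\varepsilon_i(f'_i-f_i)-\lambda^2(|f'_i|+|f_i|)\}.
\]
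Condition on the pairs, and bound the supremum by a sum of at most $S$ products.
Each factor has mean at most one, because $\cosh u\le e^{u^2/2}$ and
$(f'_i-f_i)^2\le2(|f'_i|+|f_i|)$.
\end{proof}

Apply the lemma with $x=r$, for each $\lambda\in\Lambda$, to the kernels
$\pm\phi_{\gamma\pi}/B^2$ and $\pm|\phi_{\gamma\pi}|/B^2$ with
$\gamma,\pi\in\Pi$. By Sauer's lemma, a class of dimension at most $v$ has at
most $(2n+1)^v$ patterns on $4m\le2n$ trajectories. So we may take
$S=4(2n+1)^{2v}$. Since $|\Lambda|\le n$, the total failure probability is at
most $\eta/2$.

Suppress $\gamma$ and $\pi$. The choice $\lambda=1/2$ gives
$P|\phi|\le3\widehat D+4B^2r$ and $\widehat D\le3P|\phi|+4B^2r$. The expression
in braces in the definition of $\phi$ equals
\[
(\omega_\gamma-\omega_\pi)(\Tr)\,\omega_\pi(\Tr')
-\omega_\pi(\Tr)\,(\omega_\gamma-\omega_\pi)(\Tr'),
\]
so $P|\phi|\le2d(\gamma,\pi)$. Since $4\lambda\le1/\lambda$, we obtain for all
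$\lambda\in\Lambda$ that
\begin{equation}\label{eq:event}
|\widehat N(\gamma,\pi)-N(\gamma,\pi)|\le e_\lambda(\gamma,\pi)
\le24\lambda\,d(\gamma,\pi)+6B^2r/\lambda .
\end{equation}
By (\ref{eq:d}), $d(\gamma,\cdot)$ is linear on mixtures, so (\ref{eq:event})
extends to $\pi\in\conv\Pi$. The same argument gives (\ref{eq:event}) for
$\gamma\in\Gamma$, with $e'_\lambda$ and $r'$. We work on the intersection of
these two events, which has probability at least $1-\eta$.

The first two claims in (a) follow from the left inequality in
(\ref{eq:event}). For $\pi\in\widehat\Pi$ and $\gamma\in\Pi$, we have
\begin{equation}\label{eq:screen}
N(\gamma,\pi)\le2e_\lambda(\gamma,\pi)\le48\lambda\,d(\gamma,\pi)+12B^2r/\lambda .
\end{equation}
The remaining bounds in (a) and (b) are trivial if $r>1$, so let $r\le1$. As
$r\ge1/n$, the grid $\Lambda$ has a point within a factor of two of $r^\beta$
for each $\beta\in(0,1]$. Taking $\beta=1/2$ in (\ref{eq:screen}) completes (a).

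For (b), take $\beta=1/(2+\alpha)$ and $\gamma=\opt$. Combining
(\ref{eq:screen}) with (\ref{eq:growth}) at $t=96\lambda$ gives
\[
48\lambda\,d(\opt,\pi)\le M(96\lambda)^{1+\alpha}+12B^2r/\lambda .
\]
This is the bound on $d$. Substituting it in (\ref{eq:screen}) gives the bound
on $N$, and (\ref{eq:gap}) then gives the bound on $G$.

For (c), we may assume $r'\le1$. By (a), $\opt\in\widehat\Pi$. Using
(\ref{eq:event}), and then (\ref{eq:growth}) at $t=48\lambda$, we get
\begin{align*}
\widehat U(\widehat\pi)\le\widehat U(\opt)
&\le\sup_{\gamma\in\Gamma}\{48\lambda\,d(\opt,\gamma)-N(\opt,\gamma)\}
+12B^2r'/\lambda\\
&\le M(48\lambda)^{1+\alpha}+12B^2r'/\lambda .
\end{align*}
Choose $\lambda$ within a factor of two of $(r')^{1/(2+\alpha)}$. Under (A3),
part (a) gives $G(\widehat\pi)\le\widehat U(\widehat\pi)$. \qed

\subsection{Upper bounds in Theorem \ref{thm:main}}\label{app:upper}
Take $\eta=1/n$. Then $r\lesssim v\log n/n$ and $r'\lesssim v'\log n/n$. The
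exceptional event contributes at most $1/n\le\epsilon_n$ to the risk. For
nondegenerate $w$, the upper bound follows from parts (b) and (c) of Theorem
\ref{thm:upper}. For degenerate $w$ and $\alpha>0$, it follows from part (b) and
the last claim of Lemma \ref{lem:gap}. Only the bound involving $v'$ uses (A3).

It remains to treat degenerate $w$ with $\alpha=0$, for which we use only (A1).
Choose $y_a,y_b$ with $w_0=w(y_a,y_b)>0$, and put
$z_\pi=\E_\pi\{w(Y,y_a),w(Y,y_b)\}\in[-1,1]^2$. Identity (\ref{eq:pf}) gives
\[
w_0N(\gamma,\pi)=\det(z_\gamma,z_\pi).
\]
Let $\widehat z_\pi$ be the sample mean of
$\omega_\pi(\Tr)\{w(Y,y_a),w(Y,y_b)\}$. Apply Lemma \ref{lem:conc}, with $x=r$
and $\lambda=r^{1/2}$, to the kernels $\pm\{g(\Tr)+g(\Tr')\}/(2B)$, where $g$
ranges over the coordinates of these functions. With probability at least
$1-\eta$,
\[
\|\widehat z_\pi-z_\pi\|\le\delta:=5Br^{1/2}\qquad\mbox{for all }\pi\in\conv\Pi .
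\]
We work on this event.

If some $\pi\in\conv\Pi$ has $\|\widehat z_\pi\|\le3\delta$, output it. Its gap
is at most $4\sqrt2\,\delta/w_0$. Otherwise, call $\pi\in\Pi$ plausible if
\[
\det(\widehat z_\gamma,\widehat z_\pi)\le
\delta(\|\widehat z_\gamma\|+\|\widehat z_\pi\|+\delta)
\qquad\mbox{for all }\gamma\in\Pi .
\]
Expanding the determinant shows that $\opt$ is plausible. Output a plausible
$\widetilde\pi$ with the smallest $\|\widehat z_\pi\|$. (Off the event, if no
regime is plausible, output any regime.)

Write $q=\widehat z_{\widetilde\pi}$ and $q^*=\widehat z_{\opt}$, so that
$3\delta<\|q\|\le\|q^*\|$. Plausibility of both regimes gives
$|\det(q,q^*)|\le3\delta\|q^*\|$. Hence $q=tq^*+u$ with $|t|\le1$ and
$\|u\|\le3\delta$. If $t\le0$, the convex combination $(q+|t|q^*)/(1+|t|)$ has
norm at most $3\delta$, which we have excluded. So $t>0$, and
$\|z_{\widetilde\pi}-tz_{\opt}\|\le5\delta$. Since
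$\det(z_\gamma,z_{\opt})\le0$ for every regime $\gamma$, it follows that
$G(\widetilde\pi)\le5\sqrt2\,\delta/w_0$. \qed

\subsection{Lower bounds in Theorem \ref{thm:main}, and proof of Theorem
\ref{thm:two}}
We use one stage, with $A=\pm1$ assigned with equal probabilities. Further
stages with a single feasible treatment may be appended. The covariate takes
finitely many values $i$, called cells, with known probabilities $p_i$. A regime
is described by the vector $s$ of its mean treatments $s_i\in[-1,1]$.

\paragraph{Step 1: the scalar bound.}
Let $w_0=w(y_a,y_b)>0$. In cell $i$ under treatment $a$, let $Y=y_a$ with
probability $1/2+au_i/w_0$, and let $Y=y_b$ otherwise. Then
$N(s',s)=\sum_ip_i(s'_i-s_i)u_i$, and $\Delta=2|u_i|$ in cell $i$.

Take $v$ cells with $p_i=h^\alpha/(2v)$ and $u_i=h\xi_i$, where $\xi_i=\pm1$ and
$0<h\le w_0/4$. Put the remaining mass on one cell with $u_i=w_0/4$. Let
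$\Pi=\Gamma$ consist of the $2^v$ deterministic regimes that assign $+1$ in that
cell. Conditions (A1)--(A3) hold if $M\ge1+(4/w_0)^\alpha$.

Changing one $\xi_i$ changes the law of the sample by a Kullback--Leibler
divergence of at most a constant times $nh^{2+\alpha}/(vw_0^2)$. Take
$h=c(v/n)^{1/(2+\alpha)}$ with $c=c(w)$ small. By Pinsker's inequality, the total
variation distance is then at most $1/2$. Under the uniform prior on the signs,
any estimator $\widetilde s$ therefore has $\E(\xi_i\widetilde s_i)\le1/2$. Hence
$\E G(\widetilde s)\ge h^{1+\alpha}/4$.

This standard Assouad argument proves the lower bound when $w$ is degenerate or
$\alpha\ge1$. It also covers $v'<3v$, since then
$\epsilon_n\le3(v/n)^{(1+\alpha)/(2+\alpha)}$. From now on, $w$ is nondegenerate
and $\alpha<1$.

\paragraph{Step 2: a normal form for the comparison.}
Choose four outcomes that violate (\ref{eq:pf}), and let $W$ be the matrix of $w$
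on them. Its determinant is the square of the left side of (\ref{eq:pf}), so $W$
is invertible. Write $\langle q,q'\rangle=q^\top Wq'$, and put
$b_0=\mathbf 1/4$ and $b_1=-W^{-1}\mathbf 1$. Then
$\langle b_1,q\rangle=\mathbf 1^\top q$ for all $q$. In particular,
$\langle b_1,b_0\rangle=1$ and $\mathbf 1^\top b_1=0$.

The vectors $q$ with $\langle b_0,q\rangle=\langle b_1,q\rangle=0$ form a plane on
which the form is nondegenerate. Choose $b_2,b_3$ in this plane with
$\langle b_2,b_3\rangle=1$. Their coordinates sum to zero. For
$u\in\mathbb R^3$, let $q(u)=b_0+u_1b_1+u_2b_2+u_3b_3$. There is a constant
$c_0\in(0,1]$ such that, whenever $\|u\|_\infty\le c_0$, $q(u)$ is a probability
vector with entries at least $1/8$. Moreover,
\[
\langle q(u),q(u')\rangle=u_1-u'_1+u_2u'_3-u_3u'_2 .
\]

Give cell $i$ a vector $u_i=(u_{i1},u_{i2},u_{i3})$, and let $Y$ have law
$q(au_i)$ in that cell under treatment $a$. Regime $s$ then has outcome law
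$q\{\bar u(s)\}$, where $\bar u(s)=\sum_ip_is_iu_i$. Define
\[
\tau_i(s)=u_{i1}+u_{i2}\bar u_3(s)-u_{i3}\bar u_2(s).
\]
The treatment contrast for the composite $C_s$ in cell $i$ is $2\tau_i(s)$, and
\begin{equation}\label{eq:form}
N(s',s)=\sum_ip_i(s'_i-s_i)\tau_i(s),\qquad
G(s)=\sum_ip_i\{|\tau_i(s)|-s_i\tau_i(s)\}.
\end{equation}

\paragraph{Step 3: two priors.}
We use priors with matching moments, a device from the estimation of nonsmooth
functionals \citep{lns,cailow}. For $L\equiv1\pmod4$, let
$Z_L=\cos(2\pi U/L)$, where $U$ is uniform on $\{0,\ldots,L-1\}$. Then
\begin{equation}\label{eq:Z}
|Z_L|\ge1/L,\qquad 1+Z_L\ge2/L^2,\qquad
\Pr(Z_L=1)=\E\sgn Z_L=1/L .
\end{equation}
Indeed, $|Z_L|\ge\sin\{\pi/(2L)\}\ge1/L$ and $Z_L\ge-\cos(\pi/L)$, and exactly
$(L+1)/2$ values of $U$ give $Z_L>0$. Also, $Z_L$ and $-Z_L$ have the same
moments of every order $j<L$. To see this, note that for odd $j$, $\cos^jx$ is a
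linear combination of the functions $\cos kx$ with $1\le k\le j$. Each of these
has mean zero at $x=2\pi U/L$.

There are three blocks of cells. Block $I_0$ has $J_0$ cells and total mass
$\nu_0$. Blocks $I_{+1}$ and $I_{-1}$ each have $J_1$ cells and total mass
$\nu_1$. Cells within a block are equally likely. One further cell carries the
remaining mass and has $u_i=(c_0,0,0)$. For parameters $h,\kappa\in(0,1]$ and
$L_0,L_1\equiv1\pmod4$, set
\[
\nu_0=4\kappa L_0/c_0^2,\qquad\nu_1=\kappa^\alpha/4,\qquad
\delta_0=hL_0,\qquad\delta_1=4\kappa L_1^2 .
\]
Under the prior indexed by $\theta\in\{-1,+1\}$, draw independent marks $\xi_i$
and set
\[
\begin{array}{lll}
u_i=(\delta_0\xi_i,\ c_0,\ 0),&\xi_i\sim\theta Z_{L_0},&i\in I_0,\\[3pt]
u_i=(\delta_1(1+\xi_i)-\kappa,\ 0,\ \sigma c_0),\quad&
\xi_i\sim\sigma\theta Z_{L_1},\quad&i\in I_\sigma,\ \sigma=\pm1 .
\end{array}
\]
Let $c_*=8\|b_1\|^2$ and $\varrho_j=c_*n\nu_j\delta_j^2/J_j$. We require, for
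$j=0,1$,
\begin{gather}
\delta_0\le c_0,\qquad2\delta_1\le c_0,\qquad\nu_0\le\min(1/2,h^\alpha),
\label{eq:c1}\\
(J_j,L_j)=(1,1)\quad\mbox{or}\quad J_j\ge64L_j^2,\label{eq:c2}\\
J_j\,\varrho_j^{L_j/2}\le1/17 .\label{eq:c3}
\end{gather}
By (\ref{eq:c1}), all the laws are well defined.

Let $\Pi$ consist of the deterministic regimes that assign $+1$ outside $I_0$.
Let $\Gamma$ consist of those that assign $+1$ outside the three blocks. Their
dimensions are at most $J_0$ and $J_0+2J_1$. In the extra cell,
$\tau_i(s)=c_0>0$ for all $s$, so (A3) holds.

\paragraph{Step 4: the laws belong to the model.}
Let $F=\{i\in I_{-\theta}:\xi_i=-1\}$. Call the marks \emph{typical} if
\[
\frac1{2L_0}\le\frac{\theta}{J_0}\sum_{i\in I_0}\sgn\xi_i\le\frac3{2L_0}
\qquad\mbox{and}\qquad\frac{|F|}{J_1}\ge\frac1{2L_1}.
\]
If $(J_j,L_j)=(1,1)$, the corresponding condition always holds. Otherwise, by
(\ref{eq:Z}) and Chebyshev's inequality, it fails with probability at most
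$4L_j^2/J_j\le1/16$. The marks are thus typical with probability at least $7/8$.

Fix typical marks. Let $s^*_i=\sgn\xi_i$ on $I_0$, and let $s^*_i=1$ elsewhere, so
that $s^*\in\Pi$. Then $\bar u_3(s^*)=0$ and
$2\kappa\le\theta c_0\bar u_2(s^*)\le6\kappa$. By (\ref{eq:Z}),
\begin{equation}\label{eq:signs}
\begin{array}{ll}
s^*_i\tau_i(s^*)=\delta_0|\xi_i|\ge h,&i\in I_0,\\[2pt]
\tau_i(s^*)\ge7\kappa-6\kappa=\kappa,&i\in I_\theta,\\[2pt]
\tau_i(s^*)\ge-\kappa+2\kappa=\kappa,\qquad&i\in I_{-\theta}.
\end{array}
\end{equation}
Hence $G(s^*)=0$ by (\ref{eq:form}), and $\Delta>0$. Furthermore,
\[
P(\Delta\le t)\le\nu_01_{t\ge2h}+2\nu_11_{t\ge2\kappa}+1_{t\ge2c_0}
\le(2+c_0^{-\alpha})t^\alpha .
\]
So (A1) and (A2) hold when $M\ge2+c_0^{-\alpha}$. This requirement and the one
in Step 1 define $M_0$.

\paragraph{Step 5: a small gap reveals $\theta$.}
Suppose that the marks are typical and that a regime $s$ has
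$\theta\bar u_2(s)\le0$. For $i\in F$, we have
$\tau_i(s)=-\kappa+\theta c_0\bar u_2(s)\le-\kappa$. So (\ref{eq:form}) gives
\[
G(s)\ge\kappa\sum_{i\in F}p_i(1+s_i).
\]
On the other hand, (\ref{eq:form}) and (\ref{eq:signs}) give
\[
G(s)\ge N(s^*,s)=\sum_ip_i(s^*_i-s_i)\tau_i(s^*)\ge\kappa\sum_{i\in F}p_i(1-s_i),
\]
because every term of the middle sum is nonnegative. Averaging the two bounds
yields
\begin{equation}\label{eq:loss}
G(s)\ge\kappa\sum_{i\in F}p_i\ge\frac{\kappa\nu_1}{2L_1}
=\frac{\kappa^{1+\alpha}}{8L_1}.
\end{equation}
Note that $\bar u_2(s)=c_0\sum_{i\in I_0}p_is_i$ does not involve the marks. For
an estimator $\widetilde s$, it is therefore a statistic.

\paragraph{Step 6: the data do not reveal $\theta$.}
Let $\bar P_\theta$ be the law of the sample, averaged over the prior $\theta$.
The covariates and treatments have the same law for both values of $\theta$.
Given them, the outcomes in different cells are independent.

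Consider a cell that contains $k$ patients. Let $j=0$ if it lies in $I_0$, and
$j=1$ if it lies in $I_{\pm1}$. Let $q_l$ be the outcome law of its $l$th patient
when the mark is set to zero, and let $a_l$ be that patient's treatment. Relative
to $\prod_lq_l$, the likelihood at mark $\xi$ is
\[
\prod_{l=1}^k(1+\delta_j\xi f_l),\qquad f_l=a_lb_1(Y_l)/q_l(Y_l).
\]
Under $\prod_lq_l$, the $f_l$ are independent, with mean zero and second moment
at most $c_*$. The products $\prod_{l\in S}f_l$, for
$S\subseteq\{1,\ldots,k\}$, are therefore orthogonal.

Expand the difference between the two averaged likelihoods in these products.
The coefficient of $S$ vanishes when $|S|<L_j$, because the moments match.
Otherwise it is at most $2\delta_j^{|S|}$ in absolute value. By the
Cauchy--Schwarz inequality, the conditional total variation distance for this
cell is at most
\[
\Big\{\sum_{\ell\ge L_j}\binom k\ell(c_*\delta_j^2)^\ell\Big\}^{1/2}.
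\]
Since $k$ is binomial, $\E\binom k\ell\le(n\nu_j/J_j)^\ell/\ell!$. Also
$\varrho_j\le1$ by (\ref{eq:c3}). By Jensen's inequality, the mean of the last
display is at most
$(\sum_{\ell\ge L_j}\varrho_j^\ell/\ell!)^{1/2}\le\sqrt2\,\varrho_j^{L_j/2}$.
Summing over the cells of the three blocks and using (\ref{eq:c3}) gives
\[
\mathrm{TV}(\bar P_{+1},\bar P_{-1})\le3\sqrt2/17<1/4 .
\]

Now draw $\theta$ uniformly. Any estimator has
$\theta\bar u_2(\widetilde s)\le0$ with probability at least $3/8$. With
probability at least $1/4$, this occurs and the marks are typical. By Step 4 and
(\ref{eq:loss}), some law in the model therefore satisfies
\begin{equation}\label{eq:final}
P\big\{G(\widetilde s)\ge\kappa^{1+\alpha}/(8L_1)\big\}\ge1/4 .
\end{equation}

\paragraph{Step 7: parameters for Theorem \ref{thm:main}.}
By Step 1, we may assume $v'\ge3v$. Let $L$ be the least integer with
$L\ge1+\log n$ and $L\equiv1\pmod4$, so that $L\le6\log n$. Put $v_0=v$ and
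$v_1=\lfloor v'/3\rfloor$. Take $(J_j,L_j)=(v_j,L)$ if $v_j\ge64L^2$, and
$(J_j,L_j)=(1,1)$ otherwise. Then (\ref{eq:c2}) holds, $J_0\le v$, and
$J_0+2J_1\le v'$. Also $J_0\ge v/(64L^2)$ and $J_1\ge v'/(384L^2)$. Set
\[
h=\frac{c_1}{L^2}\Big(\frac vn\Big)^{\frac1{2+\alpha}},\qquad
\kappa=\frac{c_2}{L^3}\min\Big\{\Big(\frac{v'}n\Big)^{\frac1{2+\alpha}},\
\Big(\frac vn\Big)^{\frac\alpha{2+\alpha}}\Big\},
\]
where $0<c_1\le c_0$ and $0<c_2\le c_1c_0^2/8$. The first two conditions in
(\ref{eq:c1}) are immediate. The third holds because
$\nu_0\le\frac12c_1L^{-2}(v/n)^{\alpha/(2+\alpha)}\le h^\alpha/2$. Next,
\[
\varrho_0\le\frac{64c_*L^4nh^{2+\alpha}}{v}\le64c_*c_1^2,\qquad
\varrho_1\le\frac{1536c_*L^6n\kappa^{2+\alpha}}{v'}\le1536c_*c_2^2 .
\]
Choose $c_1$ and $c_2$, depending only on $w$, so that both bounds are at most
$17^{-2}$. Then (\ref{eq:c3}) holds, since $J_j\le n$ and $n\,17^{-L}\le1/17$. By
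(\ref{eq:final}),
\[
R_n(v,v')\ge\frac{\kappa^{1+\alpha}}{32L}\ge\frac{c_2^2\,\epsilon_n}{32L^7}.
\]
Dropping (A3) only enlarges the model, so the lower bound for $v'=n$ applies in
that case as well. This completes the proof of Theorem \ref{thm:main}.

\paragraph{Step 8: parameters for Theorem \ref{thm:two}.}
Take $(J_0,L_0)=(1,1)$ and $I_0=\{0\}$. Then $\Pi$ consists of two regimes that do
not depend on $n$. Take $L_1=5$, $h=c_1n^{-1/(2+\alpha)}$ and
$\kappa=c_2n^{-\alpha/(2+\alpha)}$. Choose $c_1$ small, and then $c_2$ small, so
that (\ref{eq:c1}) holds and $\varrho_0\le c_*c_1^2\le17^{-2}$. For fixed $n$,
$J_1\varrho_1^{5/2}$ is proportional to $J_1^{-3/2}$. So (\ref{eq:c2}) and
(\ref{eq:c3}) hold once $J_1$ is large, and (\ref{eq:final}) proves the
theorem. \qed

\end{document}
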